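# Defender-Attacker-Target Game: A Direct Proof of the Open-Loop Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The defender-attacker-target game of Turetsky and Glizer is considered. This is a zero-sum linear-quadratic differential game with a stationary target, controllers of arbitrary orders, and an inequality constraint on the attacker's terminal state. A short proof of its complete open-loop saddle point solution is given, subject to the original lower bound on the attacker's control penalty. The attacker's terminal zero-effort miss of the target in the unconstrained game is clipped to the admissible interval. The controls corresponding to the clipped value are then verified by one quadratic identity and the Cauchy–Schwarz inequality, for all initial positions at once. Under the same condition, the uniqueness of the saddle point and a single formula for the game value are obtained.

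**Keywords.** Defender-attacker-target problem; linear-quadratic game; terminal constraint; open-loop saddle point

## 1 Introduction

This paper deals with an engagement in which an attacker must evade a defender and remain able to reach a stationary target.

Several differential games have been proposed for such an engagement. In (Lipman & Shinar, 1995), the controls are bounded, and the attacker's ability to reach the target is expressed by a terminal inequality. In (Li & Cruz, 2011), the game is linear-quadratic and has no terminal constraint. In (Turetsky & Glizer, 2018), a quadratic cost is combined with the terminal inequality. The main result of that work (Theorems 4 and 5 together with Remark 9) assumes a lower bound on the attacker's control penalty. It divides the plane of initial positions into three regions and gives an explicit open-loop saddle point in each.

The proof in (Turetsky & Glizer, 2018) passes through a chain of auxiliary problems. The unconstrained game is solved by means of a Riccati equation. Where its solution does not keep the constraint strictly, the inequality is replaced by two equalities. Each equality is penalized, the penalized games are solved using a matrix Riccati equation, and a limit is taken. Four auxiliary optimal control problems then lead back to the inequality constraint. We are not aware of a shorter proof of this result in the literature.

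Open-loop saddle points of general linear-quadratic games have also been studied. In (Mou & Yong, 2006), the cost is treated as a quadratic functional on a Hilbert space. In (Sun & Yong, 2014), unconstrained saddle points are characterized by stationarity and convexity-concavity. In (Tang, Li, & Xiong, 2026, Theorem 3.1), the controls are constrained to convex cones. A solution of a variational inequality is obtained there by the contraction principle, and an exact expansion of the cost shows that it is a saddle point. That argument can be adapted to the present game, but it does not supply the explicit controls or the three regions.

Our verification uses the same exact expansion. It is an instance of the classical sufficiency argument for Lagrange multipliers (see, e.g., (Luenberger, 1969, Chapter 8)), and no novelty is claimed for this principle. The contribution of the present paper is the observation that, in this game, the multiplier is given explicitly by clipping one number to an interval. In contrast with (Turetsky & Glizer, 2018), the resulting proof needs no Riccati equation, maximum principle, penalization or auxiliary control problem. In contrast with (Tang et al., 2026), it needs no fixed point theorem.

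The paper has the following structure. Section 2 formulates the game. The main theorem is proven in Section 3. Section 4 derives the uniqueness, the value and the solutions of the equality constraint games. Section 5 treats first-order controllers, and Section 6 concludes.

## 2 Problem Statement

### 2.1 Pursuit-evasion model

We recall the model of (Turetsky & Glizer, 2018). The defender is the *pursuer* ($i=p$), and the attacker is the *evader* ($i=e$). Their displacements $y_i$, normal to the initial line of sight, satisfy

$$\ddot y_i=\bar c_i^T\bar x_i+\bar d_iu_i,\qquad \dot{\bar x}_i=\bar A_i\bar x_i+\bar b_iu_i,\qquad i=p,e,$$

where $u_i$ is a scalar control, and the controller state $\bar x_i$ has an arbitrary dimension. With $X_i=[y_i,\dot y_i,\bar x_i^T]^T$ and $D_i=[1,0,\dots,0]$, these equations take the form

$$\dot X_i=A_iX_i+B_iu_i,\qquad y_i=D_iX_i,\qquad X_i(0)\ \text{given}. \tag{1}$$

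Let $k_i(\theta)\triangleq D_i\exp(A_i\theta)B_i$ be the impulse response of (1).

The game is played on a fixed interval $[0,t_f]$, $t_f>0$. The controls belong to $L_2[0,t_f]$, whose inner product and norm are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The pursuer minimizes, and the evader maximizes,

$$J(u_p,u_e)=\big(y_e(t_f)-y_p(t_f)\big)^2+\alpha\|u_p\|^2-\beta\|u_e\|^2,\qquad \alpha,\beta>0. \tag{2}$$

After the game, the evader has a time $t_c>0$ to arrive at the target $y_e=0$, using a control bounded in modulus by $a_e^{\max}>0$. This leads to the constraint

$$|D_e\exp(A_et_c)X_e(t_f)|\le m,\qquad m\triangleq a_e^{\max}\int_0^{t_c}|k_e(\theta)|\,d\theta. \tag{3}$$

The number $m$ is written as $\mu_ea_e^{\max}$ in (Turetsky & Glizer, 2018).

### 2.2 Game reduction

As in that work, we use the zero-effort miss distances

$$z(t)\triangleq D_e\exp(A_e(t_f-t))X_e(t)-D_p\exp(A_p(t_f-t))X_p(t),$$

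$$w(t)\triangleq D_e\exp(A_e(t_f+t_c-t))X_e(t).$$

Due to (1), $\dot z=h_pu_p+h_eu_e$ and $\dot w=g_eu_e$, where

$$h_p(t)=-k_p(t_f-t),\qquad h_e(t)=k_e(t_f-t),\qquad g_e(t)=k_e(t_f+t_c-t).$$

Hence, with $z_0=z(0)$ and $w_0=w(0)$,

$$z(t_f)=z_0+\langle h_p,u_p\rangle+\langle h_e,u_e\rangle,\qquad w(t_f)=w_0+\langle g_e,u_e\rangle. \tag{4}$$

The cost (2) equals

$$J(u_p,u_e)=z^2(t_f)+\alpha\|u_p\|^2-\beta\|u_e\|^2, \tag{5}$$

and (3) reads $|w(t_f)|\le m$. Thus, the sets of admissible controls are

$$U_p=L_2[0,t_f],\qquad U_e=\{u_e\in L_2[0,t_f]:\ |w_0+\langle g_e,u_e\rangle|\le m\}. \tag{6}$$

The game (4) – (6) is the Reduced Game (RG). It has the same admissible controls and the same cost as the game (1) – (3). A pair $(u_p^*,u_e^*)\in U_p\times U_e$ is its open-loop saddle point if

$$J(u_p^*,u_e)\le J(u_p^*,u_e^*)\le J(u_p,u_e^*)\qquad\forall\,u_p\in U_p,\ u_e\in U_e. \tag{7}$$

We use the solvability condition of (Turetsky & Glizer, 2018, Eq. (33)):

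$$\beta>\|h_e\|^2. \tag{8}$$

We also assume that $g_e\not\equiv0$, i.e., that the evader's control affects its position. This assumption is implicit in that work, whose formulas invert a matrix that is singular for $g_e\equiv0$. The degenerate case is covered in Remark 2. Since $k_e$ is analytic, $g_e\not\equiv0$ implies $m>0$.

### 2.3 Solution stages

There are two stages. First, for each real $c$, we write down a pair of controls yielding $w(t_f)=c$ and expand the cost around this pair. Second, we choose $c$ so that the linear term of the expansion is non-positive for every admissible deviation.

## 3 Saddle Point Solution of the Reduced Game

### 3.1 Controls with a prescribed value of $w(t_f)$

Denote

$$s\triangleq1+\frac{\|h_p\|^2}{\alpha}-\frac{\|h_e\|^2}{\beta},\qquad G_2\triangleq\frac{\langle h_e,g_e\rangle}{\beta},\qquad G_3\triangleq\frac{\|g_e\|^2}{\beta},$$

$$a\triangleq\frac{G_2}{s},\qquad \kappa\triangleq G_3+aG_2,\qquad q\triangleq w_0+az_0.$$

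By (8), $s>0$, and therefore $\kappa\ge G_3>0$. For a real $c$, define the numbers

$$v_c\triangleq\frac{q-c}{\kappa},\qquad \zeta_c\triangleq\frac{z_0}{s}-av_c, \tag{9}$$

and the controls

$$u_{p,c}\triangleq-\frac{\zeta_ch_p}{\alpha},\qquad u_{e,c}\triangleq\frac{\zeta_ch_e-v_cg_e}{\beta}. \tag{10}$$

**Lemma 1** *Assume (8). Then the pair (10) yields $z(t_f)=\zeta_c$ and $w(t_f)=c$. Moreover, for all $\delta_p,\delta_e\in L_2[0,t_f]$,*

$$\begin{aligned}J(u_{p,c}+\delta_p,\,u_{e,c}+\delta_e)={}&J(u_{p,c},u_{e,c})+2v_c\langle g_e,\delta_e\rangle\\&+\big(\langle h_p,\delta_p\rangle+\langle h_e,\delta_e\rangle\big)^2+\alpha\|\delta_p\|^2-\beta\|\delta_e\|^2.\end{aligned} \tag{11}$$

**Proof.** Substituting (10) into (4) and using (9), we obtain

$$\begin{aligned}z(t_f)&=z_0+(1-s)\zeta_c-G_2v_c=\zeta_c,\\ w(t_f)&=w_0+G_2\zeta_c-G_3v_c=q-\kappa v_c=c.\end{aligned} \tag{12}$$

Hence, the perturbed pair yields $z(t_f)=\zeta_c+\langle h_p,\delta_p\rangle+\langle h_e,\delta_e\rangle$. Expand the three squares in (5). The terms quadratic in $(\delta_p,\delta_e)$ form the second line of (11). Due to (10), the linear terms are

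$$2\langle\zeta_ch_p+\alpha u_{p,c},\,\delta_p\rangle+2\langle\zeta_ch_e-\beta u_{e,c},\,\delta_e\rangle=2v_c\langle g_e,\delta_e\rangle.\qquad\square$$

### 3.2 Saddle point for an arbitrary initial position

Let $c^*$ be the point of $[-m,m]$ nearest to $q$:

$$c^*\triangleq\begin{cases}m,&(z_0,w_0)\in\Omega^+\triangleq\{w_0+az_0\ge m\},\\ q,&(z_0,w_0)\in\Omega\triangleq\{|w_0+az_0|<m\},\\ -m,&(z_0,w_0)\in\Omega^-\triangleq\{w_0+az_0\le-m\}.\end{cases} \tag{13}$$

**Theorem 1** *Assume (8). Then, for every $(z_0,w_0)$, the pair $(u_p^*,u_e^*)\triangleq(u_{p,c^*},u_{e,c^*})$ is an open-loop saddle point of the RG.*

**Proof.** By Lemma 1, $u_e^*$ yields $w(t_f)=c^*\in[-m,m]$, so $u_e^*\in U_e$. Put $J^*=J(u_p^*,u_e^*)$.

Let $u_p\in U_p$. The identity (11) with $\delta_p=u_p-u_p^*$ and $\delta_e=0$ gives

$$J(u_p,u_e^*)\ge J^*+\alpha\|u_p-u_p^*\|^2. \tag{14}$$

Let $u_e\in U_e$, and put $\delta_e=u_e-u_e^*$ and $w_f=w_0+\langle g_e,u_e\rangle\in[-m,m]$. Then

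$$v_{c^*}\langle g_e,\delta_e\rangle=\frac{(q-c^*)(w_f-c^*)}{\kappa}\le0,$$

because $q>c^*$ forces $c^*=m$, while $q<c^*$ forces $c^*=-m$. Therefore, (11) with $\delta_p=0$ and the inequality $\langle h_e,\delta_e\rangle^2\le\|h_e\|^2\|\delta_e\|^2$ give

$$J(u_p^*,u_e)\le J^*-\big(\beta-\|h_e\|^2\big)\|u_e-u_e^*\|^2. \tag{15}$$

By virtue of (8), the inequalities (14) – (15) imply (7). $\square$

**Remark 1** *The sets in (13) are the three regions of (Turetsky & Glizer, 2018, Eqs. (37), (137), (138)), and the controls also coincide. In $\Omega$, we have $v_{c^*}=0$, whence*

$$u_p^*=-\frac{z_0h_p}{\alpha s},\qquad u_e^*=\frac{z_0h_e}{\beta s}.$$

*This is their pair $(u_p^0,u_e^0)$. In $\Omega^\pm$, the equations (12) read*

$$\begin{bmatrix}s&G_2\\-G_2&G_3\end{bmatrix}\begin{bmatrix}\zeta_{c^*}\\v_{c^*}\end{bmatrix}=\begin{bmatrix}z_0\\w_0\mp m\end{bmatrix}.$$

*This system has the determinant $s\kappa>0$, and it is the one defining $(z_f^\pm,v_f^\pm)$ in their Eqs. (75) and (86). Hence, (10) is their pair $(u_p^\pm,u_e^\pm)$. Thus, Theorem 1 comprises their Theorems 4 and 5 and Remark 9.*

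**Remark 2** *If $g_e\equiv0$, then $U_e$ is either empty or the whole of $L_2[0,t_f]$. In the latter case, the above proofs remain valid with $c^*=w_0$, $v_{c^*}=0$ and $\zeta_{c^*}=z_0/s$, since the linear term in (11) is absent.*

## 4 Uniqueness, Game Value and Equality Constraint Games

The proof of the main theorem is complete. This section records what else follows from the same calculation.

**Corollary 1** *Assume (8). Then the saddle point of the RG is unique in $U_p\times U_e$, and the game value is*

$$J^*=\frac{z_0^2}{s}-\frac{1}{\kappa}\big(\max\{|w_0+az_0|-m,\,0\}\big)^2. \tag{16}$$

**Proof.** We use the standard interchange of saddle points. If $(\tilde u_p,\tilde u_e)$ is also a saddle point, then

$$J^*\le J(\tilde u_p,u_e^*)\le J(\tilde u_p,\tilde u_e)\le J(u_p^*,\tilde u_e)\le J^*.$$

All these values are therefore equal, and (14) – (15) give $\tilde u_p=u_p^*$, $\tilde u_e=u_e^*$. Next, by (5), (9), (10) and (12),

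$$J(u_{p,c},u_{e,c})=s\zeta_c^2+2G_2\zeta_cv_c-G_3v_c^2=s(\zeta_c+av_c)^2-\kappa v_c^2=\frac{z_0^2}{s}-\frac{(q-c)^2}{\kappa}.$$

For $c=c^*$, this is (16). $\square$

The equality constraint games, which are intermediate steps in (Turetsky & Glizer, 2018, Sections 5 and 6), are now solved as a by-product.

**Corollary 2** *Assume (8).*

*(i) For every initial position and every real $c$, the pair (10) is the unique saddle point of the game (4) – (5) with the constraint $w(t_f)=c$.*

*(ii) For $(z_0,w_0)\notin\Omega$, the pair $(u_p^*,u_e^*)$ is the unique saddle point of the game (4) – (5) with the constraint $|w(t_f)|=m$.*

**Proof.** In (i), every admissible deviation satisfies $\langle g_e,\delta_e\rangle=0$. Hence, (11) gives (14) – (15) for the pair (10). In (ii), $|c^*|=m$, so the evader's admissible set is a subset of $U_e$ containing $u_e^*$, and (14) – (15) hold on it. In both cases, the uniqueness follows as in Corollary 1. $\square$

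## 5 Special Case: First-Order Controllers

For first-order controllers with time constants $\tau_i$, the impulse responses are

$$k_i(\theta)=\theta-\tau_i+\tau_i\exp(-\theta/\tau_i),\qquad i=p,e.$$

As an illustration, take the data of (Turetsky & Glizer, 2018, Section 8.4): $t_f=1$, $t_c=0.9$, $\tau_p=0.2$, $\tau_e=0.1$, $a_e^{\max}=100$, $\alpha=0.05$, $\beta=0.3$. Then $\|h_e\|^2\approx0.244$, so (8) is valid, and

$$m\approx32.5,\quad s\approx3.723,\quad G_2\approx2.041,\quad G_3\approx5.911,\quad a\approx0.548,\quad\kappa\approx7.030.$$

For $(z_0,w_0)=(100,-100)$, we obtain $q\approx-45.2$, and hence $c^*=-m$. The formulas (9) give $v_{c^*}\approx-1.80$ and $\zeta_{c^*}\approx27.85$. These agree with the values $v_f^-$ and $z_f^-$ found there by the penalty function method.

## 6 Conclusions

The open-loop solution of the defender-attacker-target game of Turetsky and Glizer was proven directly, for controllers of arbitrary orders and all initial positions, under the original condition $\beta>\|h_e\|^2$. The three regions of initial positions are the three cases of clipping $w_0+az_0$ to the interval $[-m,m]$. Both saddle point inequalities follow from the identity (11), which also gives the uniqueness. Feedback strategies and the case $\beta\le\|h_e\|^2$ were not considered.
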